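# The Sharp Rate of Robust Testing under Nondifferential Cellwise Contamination for Varying-Dimensional General Linear Models with $L_1$-Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the number $p$ of covariates is large, a small proportion of bad cells in each column can contaminate every observation, and the classical theory of robust tests no longer applies. This paper determines how well a fixed number of linear restrictions can then be tested. We assume bounded, well-conditioned covariates, a known bound on the $L_1$ norm of the coefficients, a bounded score with a known smooth mean function, and $\log p\le\sqrt n$. A proportion $\epsilon_n\to0$ of the rows is arbitrary. In addition, the same proportion of every column may be corrupted in any way that is conditionally independent of the response. We construct a test that detects departures of order $\sqrt{\log(e+p/n)/n}+\epsilon_n$, and we show that this order cannot be improved for logistic regression. In that model, root-$n$ testing under contamination of order $n^{-1/2}$ is therefore possible exactly when $p=O(n)$, which allows $p>n$. If $p=o(n)$ and the variance function of the score is also known, a Wald-type statistic has a chi-squared limit at the model and stable level and power over the whole neighborhood. If the cell errors may depend on the response, root-$n$ testing fails whenever $p$ diverges.

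**Keywords:** Bregman divergence; cellwise contamination; general linear model; minimax rate; robust; Wald-type test

## 1. Introduction

A robust test should keep its level under a small amount of contamination (robustness of "validity"), and it should also keep its power (robustness of "efficiency"). In fixed dimensions, both properties follow from a bounded influence function [3,4]. Guo and Zhang [1] asked whether they persist when the dimension $p$ grows with the sample size $n$. They studied the Wald-type test based on the robust Bregman divergence (*robust*-BD) of [2], with bounded covariates and coefficients of bounded $L_1$ norm. They proved stability when $p^6/n\to0$ and a proportion $\epsilon/\sqrt n$ of the rows comes from a distribution $J$ that satisfies certain boundedness conditions.

This leaves open how large $p$ can be and whether $J$ can be arbitrary. Downweighting high leverage points does not settle the second question. If the score vector has bounded norm, its covariance matrix has bounded trace. Its eigenvalues then cannot stay away from zero as $p\to\infty$, which Condition A8 of [1] requires.

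A diverging dimension also calls the contamination model into question. Errors often occur in single cells [5,6]. If each cell is corrupted independently with probability $\epsilon/\sqrt n$ and $p\gg\sqrt n\log n$, then with high probability no row is clean. Error bounds under cellwise corruption are available for estimating linear regression vectors [7,9] and precision matrices [8]. Centofanti et al. [10] develop bootstrap intervals for multivariate linear regression and examine their coverage under contamination by simulation. We know of no published guarantee for the level and root-$n$ power of a test in a generalized linear model whose rows may all be contaminated.

Large $p$ is difficult even with clean data. Likelihood methods meet a barrier at $p\asymp\sqrt n$ [11], which the jackknife moves to about $n^{2/3}$ [12]. Larger dimensions have been treated for nuisance parameters that come in blocks of bounded size [13] and for Gaussian covariates [14]. The debiased Lasso [15] needs sparsity $o(\sqrt n/\log p)$, which an $L_1$ bound does not provide. In the linear model with an $L_1$ bound, the rate is $\sqrt{\log p/n}$ when $p$ is polynomially larger than $n$ [16]. With a nonlinear link, the usual one-step analysis leaves a quadratic remainder of this same order as soon as $p$ is polynomially larger than $\sqrt n$.

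This paper treats the dimension and the contamination together. Put

$$\rho_n=\sqrt{\log(e+p/n)/n}.$$

We retain the bounded covariates and the $L_1$ bound of [1]. We require this bound and the mean function of the score to be known, and we assume $\log p\le\sqrt n$. Cell errors are *nondifferential*, meaning that they are independent of the response given the clean covariates.

- Theorem 1 gives a bias correction that works for **every** bounded design matrix.
- Theorem 2 shows that, for well-conditioned clean covariates, departures of order $\rho_n+\epsilon_n$ can be detected under cellwise and rowwise contamination at rate $\epsilon_n$.
- Theorems 3 and 4 establish robustness of validity and efficiency for a Wald-type test when, in addition, $p/n\to0$ and the variance function of the score is known.
- Theorem 5 shows, for logistic regression, that the rate $\rho_n+\epsilon_n$ is optimal and that neither the $L_1$ bound nor the nondifferential assumption can be dropped.

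Several ingredients come from earlier work. Rosenbaum and Tsybakov [18] control design errors through the $L_1$ norm of the coefficients. Our balancing weights follow [19], with a supremum-norm penalty as in [20], and their existence is proved by the small-ball method [26]. The pilot combines Maurey's sampling argument with pairwise comparisons in the style of [24]. The quadratic correction is related to higher-order influence functions [21]. It uses the Hadamard system of [22] and the row reweighting of [23]. The lower bound for clean data follows the plan of [17].

The main new device is a randomized screening step (Lemma A3). For any bounded design, it finds a small subspace that nearly contains the error of the pilot. Its dimension is bounded by a Gaussian measure argument familiar from discrepancy theory [25].

Section 2 describes the model and the estimator. Section 3 gives the robustness properties, and Section 4 gives the lower bounds. Conditions and proofs are in Appendix A, and the main symbols are listed in Appendix B.

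Throughout, $p=p_n$ and $\log p\le\sqrt n$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or operator) norm and the Frobenius norm. Positive constants $c$ and $C$ may change from line to line. They depend only on the constants in the conditions, on the bounds for $A_n$, and on fixed tuning constants. The results hold along arbitrary sequences of distributions that satisfy the conditions, and hence uniformly.

## 2. Robust-BD Scores, Cellwise Contamination and the Corrected Estimator

### 2.1. Model and Score

Let $(X,Y)\sim K_0$, where $X\in[-1,1]^p$ may include an intercept, and

$$E(Y\mid X)=F^{-1}(X^T\beta),\qquad\|\beta\|_1\le L.$$

The hypothesis is $H_0:A_n\beta=g_0$. Here $A_n$ is a $k\times p$ matrix with $k$ fixed, and the eigenvalues of $A_nA_n^T$ lie in $[c,C]$.

With $\mu=F^{-1}(t)$, the *robust*-BD score of [1,2] is a multiple of $\psi\{(y-\mu)/\sqrt{V(\mu)}\}-G_1'(\mu)$. Here $\psi$ is bounded, $V$ is the variance function and $G_1'$ is the centering term. Let $S(y,t)$ be this score, rescaled so that

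$$E\{S(Y,t)\mid X\}=\Lambda(t,X^T\beta),\qquad\Lambda(t,t)=0,\qquad\partial_\theta\Lambda(t,t)=1. \tag{1}$$

The symbol $\partial_\theta$ denotes differentiation in the second argument. We assume that $\Lambda$ is known and smooth (Condition A2).

Suppose that $F^{-1}$ has three continuous derivatives and a nonvanishing first derivative. Then Condition A2 holds for Huber's $\psi$ in a regular exponential family with known dispersion, such as the Bernoulli, Poisson and normal families. For bounded responses, it also holds under the mean model alone, with $S(y,t)=(y-\mu)F'(\mu)$.

### 2.2. Contamination

We write $K\in\mathcal N(K_0,\epsilon_n)$ if there are $(X,Y)\sim K_0$, a vector $X'$ and a pair $(x,y)\sim K$ on one probability space such that

$$X'\perp Y\mid X,\qquad\max_jP(X'_j\ne X_j)\le\epsilon_n,\qquad P\{(x,y)\ne(X',Y)\}\le\epsilon_n. \tag{2}$$

The positions and values of the bad cells may depend on each other and on all of $X$. The last condition allows arbitrary bad rows and bad responses. Thus (2) contains the independent contamination model of [5]. It also contains $(1-\epsilon_n)K_0+\epsilon_nJ$ for every $J$.

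We observe i.i.d. pairs $(x_i,y_i)\sim K$, $i=1,\dots,n$. Observed covariates are truncated to $[-1,1]$, and impossible responses are replaced by a fixed possible value. These operations preserve (2).

### 2.3. The Estimator

There is an *unscreened* version for $p=o(n)$ and a *screened* version for general $p$. Assign each row independently to $I_0$ with probability $1/\log n$. In the unscreened version, all other rows form $I_2$. In the screened version, a fair coin assigns each of them to $I_1$ or $I_2$. Ties below are broken by fixed measurable rules.

**Step 1 (pilot).** Let $\ell_n=\log(n+p)$, $m=\lceil(n/\ell_n)^{2/5}\rceil$ and $\delta_n=L\sqrt{2\log(4n)/m}$. Let $\mathcal B$ consist of the averages of $m$ vectors from $\{0,\pm Le_1,\dots,\pm Le_p\}$, where the $e_j$ are the coordinate vectors. Put $\nu=\Lambda(0,\cdot)$ and $C_1=\max\nu'$. For $u,u'\in\mathcal B$, write $D_i=\nu(x_i^Tu')-\nu(x_i^Tu)$ and

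$$T(u,u')=\sum_{i\in I_0}D_i\,1\{|D_i|>4C_1\delta_n\}\Big\{S(y_i,0)-\frac{\nu(x_i^Tu)+\nu(x_i^Tu')}2\Big\}.$$

Let $\hat\beta$ minimize $\max_{u'}T(u,u')$ over $u\in\mathcal B$. Define

$$\hat\theta_i=x_i^T\hat\beta,\qquad R_i=S(y_i,\hat\theta_i),\qquad\kappa_i=\tfrac12\partial_\theta^2\Lambda(\hat\theta_i,\hat\theta_i).$$

**Step 2 (subspace).** Let $\mathbf X$ be the matrix with rows $x_i^T$, $i\notin I_0$. In the unscreened version, $\mathcal V$ is its column space.

In the screened version, draw $\xi$ uniformly from $[0,1]$ and put $\tau_i=\xi R_i1\{i\in I_1\}/C_0$, where $C_0=\sup|S|$. For **all** $i\notin I_0$, draw $Z_i$ independently from the density

$$\varphi(z)\{1+\tau_i\tanh(z/2)\}, \tag{3}$$

where $\varphi$ is the standard logistic density. Let $\Pi_\lambda$ be the Euclidean projection onto $\mathcal P_\lambda=\{z:\|\mathbf X^Tz\|_\infty\le\lambda\}$. Thus $\Pi_\lambda(Z)$ is the residual of a Lasso fit to $Z$. Let $\mathcal V_\lambda$ be the span of the columns whose constraints are active at $\Pi_\lambda(Z)$. Fix $\zeta\in(0,1)$ and put $\lambda_r=2^rn\rho_n$. Take $\mathcal V=\mathcal V_{\lambda_r}$ for the first integer $r\ge1$ with $\dim\mathcal V_{\lambda_r}\le\zeta n$.

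**Step 3 (leverage).** Let $\mathcal V_2$ be the restriction of $\mathcal V$ to the coordinates in $I_2$, and let $d=\dim\mathcal V_2$. By Lemma A4, there is a matrix $\mathbf W=\mathrm{diag}(w_i)$, with $0\le w_i\le1$ and at most $4d$ of the $w_i$ different from 1, such that the orthogonal projection $\mathbf P$ onto $\mathbf W\mathcal V_2$ has $\mathbf P_{ii}\le1/4$. Put $\mathbf M=\mathbf I-\mathbf P$ and $I_*=\{i\in I_2:w_i=1\}$. For $z\in\mathbb R^{I_2}$, define

$$\mathbf N(z)=\mathbf W\mathbf M\,\mathrm{diag}(z')\,\mathbf M\mathbf W,\quad\text{where }z'\text{ solves }\sum_j\mathbf M_{ij}^2z'_j=z_i,\ i\in I_2. \tag{4}$$

**Step 4 (weights and correction).** Let $\mathcal F$ be generated by the observed design, the split, the responses outside $I_2$ and the draws in Step 2. Take $\mathcal F$-measurable weights $v_i\in\mathbb R^k$ that vanish outside $I_*$. Their size and imbalance are

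$$\Gamma(v)=\max_i\|v_i\|,\qquad\Delta(v)=\max_j\Big\|\frac1n\sum_iv_ix_{ij}-A_ne_j\Big\|.$$

For $l=1,\dots,k$, put $\mathbf N^{(l)}=\mathbf N\{(v_{il}\kappa_i)_{i\in I_2}\}$. The estimator of $A_n\beta$ has coordinates

$$\hat g_l=(A_n\hat\beta)_l+\frac1n\sum_{i\in I_2}v_{il}R_i+\frac1n\sum_{i\ne j\in I_2}\mathbf N^{(l)}_{ij}R_iR_j. \tag{5}$$

To see the idea, let $f_i=x_i^T(\beta-\hat\beta)$. The first two terms in (5) leave the bias $n^{-1}\sum_iv_{il}\kappa_if_i^2$. This is the diagonal part of $n^{-1}f^T\mathbf N^{(l)}f$, and the whole quadratic form vanishes on $\mathcal V_2$. The off-diagonal part therefore cancels the bias, and it can be estimated from products of independent residuals. Screening is needed when $p\gtrsim n$, because the full column space is then too large.

## 3. Robustness Properties of the Tests Based on Equation (5)

### 3.1. Error Bounds under Contamination

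Cell errors can destroy the eigenvalue and moment bounds of the design. We therefore begin with a result that uses neither. The misfit of the responses is measured by

$$B_n=\sum_{i=1}^nb_i,\qquad b_i=\sup_{|t|\le L}|ES(y_i,t)-\Lambda(t,x_i^T\beta)|.$$

**Theorem 1.** *Assume Condition B in Appendix A, so that the $x_i\in[-1,1]^p$ are fixed and arbitrary. Suppose $B_n=o(n)$, and let $v$ be any weights as in Step 4.*

*(i) The screened estimator satisfies*

$$\|\hat g-A_n\beta\|\le2L\Delta(v)+\Gamma(v)\,O_P(\rho_n+B_n/n).$$

*(ii) If $p/n\to0$, the unscreened estimator satisfies*

$$\hat g-A_n\beta=\frac1n\sum_{i\in I_2}v_i\{R_i-E(R_i\mid\mathcal F)\}+\mathbf b_n+\Gamma(v)\,o_P(n^{-1/2}),$$

*where $\mathbf b_n$ is $\mathcal F$-measurable and $\|\mathbf b_n\|\le2L\Delta(v)+\Gamma(v)\{CB_n/n+o_P(n^{-1/2})\}$.*

Both $\Gamma(v)$ and $\Delta(v)$ are observable. Conditions on the distribution of the clean covariates serve only to guarantee that good weights exist.

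**Theorem 2.** *Assume Conditions A1–A3, $K\in\mathcal N(K_0,\epsilon_n)$ and $\epsilon_n\to0$. Use the screened estimator with a sufficiently small constant $\zeta$. Let $v$ minimize $\Delta(v)$ subject to $\Gamma(v)\le\Gamma_0$, where $\Gamma_0$ is a sufficiently large constant. Then*

$$\|\hat g-A_n\beta\|=O_P(\rho_n+\epsilon_n).$$

*Consequently, for each $\alpha_0\in(0,1)$ there is a constant $C_*$ for which the test that rejects when $\|\hat g-g_0\|>C_*(\rho_n+\epsilon_n)$ has the following properties for all large $n$. Its level is at most $\alpha_0$, and its power is at least $1-\alpha_0$ whenever $\|A_n\beta-g_0\|>2C_*(\rho_n+\epsilon_n)$. Both statements hold uniformly over the neighborhood.*

The contamination term does not depend on $p$, and the estimator does not use $\epsilon_n$. When $\epsilon_n=O(n^{-1/2})$, the rate is parametric for $p$ up to any fixed multiple of $n$. To our knowledge, this conclusion is new for nonlinear links under an $L_1$ bound even when $\epsilon_n=0$.

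### 3.2. Asymptotic Level of $W_n$ under Contamination

Now let $p/n\to0$, and let $\sigma^2(\cdot)$ be the variance function of the score (Condition A4). Fix $\gamma\in(0,1]$. Use the unscreened estimator with weights $\hat v$ that minimize

$$\mathcal L(v)=\frac1n\sum_i\sigma^2(\hat\theta_i)\|v_i\|^2+\gamma\,\Gamma(v)^2+n\Delta(v)^2 \tag{6}$$

among weights that vanish outside $I_*$. The Wald-type statistic is

$$W_n=n(\hat g-g_0)^T\hat U^{-1}(\hat g-g_0),\qquad\hat U=\frac1n\sum_iR_i^2\hat v_i\hat v_i^T.$$

The test rejects when $W_n>\eta_{1-\alpha_0}$, the $1-\alpha_0$ quantile of $\chi_k^2$. Write $\Psi_k(\delta)=P\{\chi_k^2(\delta)>\eta_{1-\alpha_0}\}$, where $\delta$ is the noncentrality parameter.

**Theorem 3.** *Assume Conditions A1–A4, $p/n\to0$ and $K\in\mathcal N(K_0,\epsilon/\sqrt n)$ with $0\le\epsilon\le1$. Under $H_0$,*

$$\limsup_{n\to\infty}P(W_n>\eta_{1-\alpha_0})\le\Psi_k(C\epsilon^2)=\alpha_0+O(\epsilon^2).$$

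*If $\epsilon=0$, then $W_n$ converges in distribution to $\chi^2_k$.*

The distortion is quadratic in $\epsilon$, as in Theorem 1 of [1]. Here, however, the bound holds for $p=o(n)$, for arbitrary $J$, and when no row is clean.

### 3.3. Asymptotic Power of $W_n$ under Contamination

Consider the alternatives $H_{1n}:A_n\beta-g_0=h/\sqrt n$ with $h$ fixed. Put

$$\mathbf H_n=E_{K_0}\{\sigma^{-2}(X^T\beta)XX^T\},\qquad U_n=A_n\mathbf H_n^{-1}A_n^T.$$

**Theorem 4.** *Under the assumptions of Theorem 3, with $H_{1n}$ in place of $H_0$,*

$$\liminf_{n\to\infty}P(W_n>\eta_{1-\alpha_0})\ge\Psi_k\{(c\|h\|-C\epsilon)_+^2\}.$$

*If the third-moment Condition A5 also holds, then $c\|h\|$ may be replaced by*

$$\{1-C'(\gamma+\epsilon^2)^{1/5}\}\liminf_{n\to\infty}\|U_n^{-1/2}h\|,$$

*where $C'$ does not depend on $\gamma$ or $\epsilon$.*

For binary responses, $\mathbf H_n$ is the Fisher information. Under Condition A5, taking first $\gamma$ and then $\epsilon$ small brings the guaranteed power arbitrarily close to the nominal power of the maximum likelihood Wald test.

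**Remark 1.** Step 1 is an exhaustive search. Under Condition A5, Theorems 2–4 remain true if it is replaced by the convex program

$$\hat\beta=\arg\min_{\|u\|_1\le L}\sum_{i\in I_0}\Big\{\int_0^{x_i^Tu}\nu(t)\,dt-S(y_i,0)\,x_i^Tu\Big\}. \tag{7}$$

## 4. Lower Bounds

Let $\mathcal K$ be the class of logistic regression distributions that satisfy Conditions A1, A3 and A5. The constants in A3 and A5 are fixed so that the distributions in Lemma A7 are admitted. Conditions A2 and A4 hold automatically in this model. Call a test of $\beta_1=0$ *valid* if it rejects with probability at most $\alpha_0$ under every $K\in\mathcal N(K_0,\epsilon_n)$ such that $K_0\in\mathcal K$ has $\beta_1=0$.

**Theorem 5.** *Let $p\to\infty$, $\log p\le\sqrt n$ and $\epsilon_n\to0$. The following statements hold for all large $n$, with uncontaminated alternatives from $\mathcal K$.*

*(i) For each fixed $\delta>0$ there is $c=c(\delta,L)>0$ such that every valid test has power at most $\alpha_0+\delta$ at some alternative with $|\beta_1|\ge c\rho_n$.*

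*(ii) Every valid test has power at most $\alpha_0$ at some alternative with $|\beta_1|\ge L\epsilon_n/4$.*

*(iii) Suppose that a test remains valid when the requirement $X'\perp Y\mid X$ is removed from (2). Then it has power at most $\alpha_0$ at some alternative with $|\beta_1|\ge c\min(\epsilon_n\sqrt p,\sqrt{L\epsilon_n})$, where $c>0$ is absolute.*

Combining parts (i) and (ii) with Theorem 2 gives the following.

**Corollary 1.** *In the setting of Theorem 5, the minimax separation rate over $\mathcal K$ is $\rho_n+\epsilon_n$. If $\epsilon_n=O(n^{-1/2})$, this rate is of order $n^{-1/2}$ if and only if $p=O(n)$.*

Part (ii) shows that the effect of cell errors grows at least linearly in $L$, so the $L_1$ bound is needed. Part (iii) shows that the nondifferential assumption is needed. At $\epsilon_n\asymp n^{-1/2}$, response-dependent cell errors force a separation of order at least $\min(\sqrt{p/n},n^{-1/4})$. In both constructions, the bad cells are placed completely at random within the affected columns.

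## Appendix A. Conditions and Proofs of Main Results

**Condition A.** Expectations here are under $K_0$.

- A1. $\|X\|_\infty\le1$ almost surely, and $\|\beta\|_1\le L$ for a known constant $L$.
- A2. For $|t|\le L$, the score $S(y,t)$ is bounded and Lipschitz in $t$, uniformly in $y$. Equation (1) holds for all such $t$, with a known function $\Lambda$ on $[-L,L]^2$. The derivatives $\partial_\theta^j\Lambda$, $j=1,2,3$, are bounded, and $\partial_\theta\Lambda(0,\theta)\ge c$.
- A3. $E|X^Tu|\ge c_0\|u\|$ and $E(X^Tu)^2\le C\|u\|^2$ for all $u$, where $c_0>0$.
- A4. $E\{S^2(Y,X^T\beta)\mid X\}=\sigma^2(X^T\beta)$ for a known Lipschitz function $\sigma^2$ with values in $[c,C]$.
- A5. $E|X^Tu|^3\le C\|u\|^3$ for all $u$.

By Hölder's inequality, A3 follows from A5 and a lower bound on the eigenvalues of $E(XX^T)$.

**Condition B.** The functions $S$ and $\Lambda$ have the boundedness, smoothness, monotonicity and normalization properties in A2. The vectors $x_i\in[-1,1]^p$ are nonrandom, the $y_i$ are independent, and $\|\beta\|_1\le L$ with $L$ known.

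We use the standard inequalities of Hoeffding and Bernstein, bounded differences, Gaussian concentration, symmetrization and contraction; see [29]. In random-design statements, $X_i$ denotes the clean covariate vector coupled to $x_i$ by (2).

**Lemma A1** (reduction to a fixed design). *Assume A1, A2, $K\in\mathcal N(K_0,\epsilon_n)$ and $\epsilon_n\to0$. There is a function $0\le b\le C$ with $Eb(x)\le C\epsilon_n$ and*

$$\sup_t|E\{S(y,t)\mid x\}-\Lambda(t,x^T\beta)|\le b(x).$$

*Under A4, also $|E\{S^2(y,x^T\beta)\mid x\}-\sigma^2(x^T\beta)|\le b(x)$. Moreover,*

$$\sum_ib(x_i)\le Cn\epsilon_n+o_P(\sqrt n),\qquad\max_j\frac1n\sum_i|x_{ij}-X_{ij}|\le6\epsilon_n+o_P(\rho_n). \tag{A1}$$

**Proof.** Let $K'$ be the distribution of $(X',Y)$, and put $b'(z)=E\{|(X-X')^T\beta|\mid X'=z\}$. Then $b'\le2L$ and $Eb'(X')\le2L\epsilon_n$. By conditional independence,

$$E\{S(Y,t)\mid X'\}=E\{\Lambda(t,X^T\beta)\mid X'\}.$$

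The Lipschitz properties of $\Lambda$, $S$ and $\sigma^2$ now give both pointwise inequalities under $K'$, with the bound $Cb'$.

Let $b''(z)$ be the total variation distance between $K(\cdot\mid z)$ and $K'(\cdot\mid z)$. Then $Eb''(x)$ is the total variation distance from $K$ to the distribution that has the covariate marginal of $K$ and the conditional distributions of $K'$. By the triangle inequality, it is at most $2\epsilon_n$. Also, $Eb'(x)\le Eb'(X')+2L\epsilon_n$. Take $b=C(b'+b'')$, and put $b=C$ on the exceptional $K'$-null set, whose $K$-probability is at most $\epsilon_n$.

The first bound in (A1) follows from Chebyshev's inequality. The number of bad cells in a column is binomial with mean at most $2n\epsilon_n$. By Bernstein's inequality, all these counts are at most $3n\epsilon_n+C\ell_n$ with probability tending to one. Finally, $\ell_n/n=o(\rho_n)$. $\square$

Let $\mathcal F_0$ be generated by the design, $I_0$ and the responses in $I_0$. For $i\notin I_0$, put

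$$f_i=x_i^T(\beta-\hat\beta),\qquad\bar R_i=E(R_i\mid\mathcal F_0),\qquad\mathcal E=\sum_{i\notin I_0}(|f_i|^3+b_i).$$

Taylor's formula gives $\bar R_i=f_i+\kappa_if_i^2+O(|f_i|^3+b_i)$. Since $f_i$ and $b_i$ are bounded,

$$\|\bar R-f\|^2+\sum_i\bar R_i^4+\sum_i|\bar R_i-f_i-\kappa_i\bar R_i^2|\le C\mathcal E,\qquad\|\bar R\|^2\le C\sqrt{n\mathcal E}. \tag{A2}$$

**Lemma A2** (cubic error of the pilot). *Under Condition B, $\mathcal E\le CB_n+o(n\rho_n)$ with probability at least $1-1/n$.*

**Proof.** Draw $m$ independent vectors, each equal to $L\,\mathrm{sign}(\beta_j)e_j$ with probability $|\beta_j|/L$ and to 0 with the remaining probability. By Hoeffding's inequality, their average $u$ satisfies $\max_i|x_i^T(u-\beta)|\le\delta_n$ with probability at least $1/2$. Fix a point $u^\circ\in\mathcal B$ with this property.

For $u\in\mathcal B$, form $D_i$ with $u'=u^\circ$, and put

$$Q(u)=\sum_{i=1}^nD_i^2\,1\{|D_i|>4C_1\delta_n\}.$$

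This sum runs over all rows. The expectation of the last factor in $T(u,u^\circ)$ differs from $D_i/2$ by at most $C_1\delta_n+b_i$. Write $\pi_n=1/\log n$. Averaging over both the responses and the split gives

$$ET(u,u^\circ)\ge\pi_n\{Q(u)/4-CB_n\}.$$

The summands are independent, and their squared ranges sum to at most $CQ(u)$. Put $t=\log(n|\mathcal B|)\le Cm\ell_n$. By Hoeffding's inequality, with probability at least $1-1/n$, every $u\in\mathcal B$ satisfies

$$T(u,u^\circ)\ge ET(u,u^\circ)-C\sqrt{tQ(u)}\ge\pi_nQ(u)/8-C(\pi_nB_n+t/\pi_n).$$

Since $T$ is antisymmetric, on this event

$$T(\hat\beta,u^\circ)\le\max_uT(u^\circ,u)\le C(\pi_nB_n+t/\pi_n).$$

Hence $Q(\hat\beta)\le C(B_n+t/\pi_n^2)$. For $u=\hat\beta$, we have $|f_i|\le\delta_n+C|D_i|$. Therefore

$$\sum_i|f_i|^3\le C\{n\delta_n^3+Q(\hat\beta)\}\le CB_n+Cn^{2/5}\ell_n^{3/5}\log^2n.$$

If $p\le n^2$, the last term is $o(\sqrt n)$. Otherwise $n\rho_n\asymp\sqrt{n\ell_n}$, and the ratio of the last term to $n\rho_n$ is $O\{(\ell_n/n)^{1/10}\log^2n\}=o(1)$. $\square$

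**Lemma A3** (screening). *Under Condition B, for every $\lambda>0$ and every integer $r\ge1$,*

$$E\{\mathrm{dist}^2(f,\mathcal V_\lambda)\mid\mathcal F_0\}\le C(\lambda+\mathcal E), \tag{A3}$$

$$E(\dim\mathcal V_{\lambda_r}\mid\mathcal F_0)\le Cn\{2^{-r/2}+(\mathcal E/n)^{1/4}\}. \tag{A4}$$

*If $\mathcal E=o_P(n)$, it follows that $\mathrm{dist}^2(f,\mathcal V)=O_P(n\rho_n+\mathcal E)$.*

**Proof.** Condition on $\mathcal F_0$. The density (3) is affine in $\tau_i$. We may therefore average over the fair coins and the responses. Given $\xi=t$, the $Z_i$ are then independent with densities

$$\varphi(z)\{1+ta_i\tanh(z/2)\},\qquad a_i=\bar R_i/(2C_0)\in[-\tfrac12,\tfrac12].$$

Let $\Phi$ be the logistic distribution function. Since $\varphi'(z)=-\varphi(z)\tanh(z/2)$, the distribution function of $Z_i$ is $\Phi-ta_i\varphi$. Couple these distributions by applying their quantile functions to independent uniform variables that do not depend on $t$. The resulting path $Z(t)$ satisfies

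$$\dot Z_i(t)=\frac{a_i}{1+ta_i\tanh\{Z_i(t)/2\}}.$$

By (A2),

$$\|2C_0\dot Z(t)-f\|^2\le C\mathcal E,\qquad\|Z(t)-Z(0)\|\le C(n\mathcal E)^{1/4}. \tag{A5}$$

Projection onto a polyhedron is 1-Lipschitz. Near Lebesgue-almost every point $z$, it agrees with projection onto the affine hull of the smallest face that contains the image of $z$; see [27]. Hence, almost everywhere, the Jacobian of $\Pi_\lambda$ is the orthogonal projection $\mathbf Q$ onto $\mathcal V_\lambda^\perp$.

*Proof of (A3).* Put $\phi(t)=f^T\Pi_\lambda\{Z(t)\}$. This function is Lipschitz. Because $f=\mathbf X(\beta-\hat\beta)$ and $\Pi_\lambda$ takes values in $\mathcal P_\lambda$, we have $|\phi(t)|\le2L\lambda$ for every $t$.

Each $Z(t)$ has a density. By Fubini's theorem, the chain rule therefore applies almost surely at almost every $t$. Together with (A5), it gives

$$2C_0\phi'(t)=\|\mathbf Qf\|^2+(\mathbf Qf)^T\{2C_0\dot Z(t)-f\}\ge\tfrac12\|\mathbf Qf\|^2-C\mathcal E,$$

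where $\mathbf Q$ is evaluated at $Z(t)$. Integration yields

$$\int_0^1\|\mathbf Qf\|^2\,dt\le16C_0L\lambda+C\mathcal E.$$

Since $\xi$ is uniform, taking expectations proves (A3).

*Proof of (A4).* Almost everywhere, $\dim\mathcal V_\lambda$ is the divergence of $z\mapsto z-\Pi_\lambda(z)$. The logarithmic derivative of the density of $Z_i(t)$ is bounded by 2. Integration by parts and (A5) give

$$E(\dim\mathcal V_\lambda\mid\xi=t)\le2\sqrt n\,E\,\mathrm{dist}\{Z(t),\mathcal P_\lambda\}\le2\sqrt n\,E\,\mathrm{dist}\{Z(0),\mathcal P_\lambda\}+Cn(\mathcal E/n)^{1/4}.$$

The coordinates of $Z(0)$ are i.i.d. logistic. Put $M^2=2^r/8$, and replace by zero the coordinates whose absolute value exceeds $M$. This changes the expected distance by at most $C\sqrt n/M$. Each truncated coordinate is symmetric and bounded by $M$, so it is dominated in convex order by a $N(0,4M^2)$ variable. Distance to a convex set is a convex function. Hence, for a standard normal vector $G$,

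$$E\,\mathrm{dist}\{Z(0),\mathcal P_\lambda\}\le C\sqrt n/M+E\,\mathrm{dist}(2MG,\mathcal P_\lambda).$$

Šidák's inequality [28] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The columns of $\mathbf X$ have norm at most $\sqrt n$, so

$$P(2MG\in\mathcal P_{\lambda_r})\ge\{1-2(e+p/n)^{-2^r}\}^p\ge\exp(-4ne^{1-2^r}).$$

By Gaussian concentration, the same probability is at most $\exp[-\{E\,\mathrm{dist}(2MG,\mathcal P_{\lambda_r})\}^2/(8M^2)]$. Thus

$$E\,\mathrm{dist}(2MG,\mathcal P_{\lambda_r})\le2(n2^re^{1-2^r})^{1/2}\le C\sqrt n\,2^{-r/2},$$

which proves (A4).

Finally, by (A4), the selected index exceeds a fixed $r$ with probability at most $C2^{-r/2}/\zeta+o(1)$. Otherwise, $\mathrm{dist}^2(f,\mathcal V)\le\sum_{j\le r}\mathrm{dist}^2(f,\mathcal V_{\lambda_j})$. The last assertion follows from (A3) and Markov's inequality. $\square$

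**Lemma A4** (the correction matrix). *The matrix $\mathbf W$ of Step 3 exists, and the system in (4) has a unique solution. If $z$ vanishes outside $I_*$, then $\mathbf N=\mathbf N(z)$ satisfies*

$$\mathbf N_{ii}=z_i,\qquad\mathbf N\mathcal V_2=\{0\},\qquad\|\mathbf N\|\le3\|z\|_\infty,\qquad\sum_{i\ne j}\mathbf N_{ij}^2\le36d\|z\|_\infty^2.$$

**Proof.** The existence of $\mathbf W$ is due to Cohen et al. [23]; we include a short argument. Let $q_i\in\mathbb R^d$ be the rows of a basis matrix of $\mathcal V_2$. For $\delta>0$, minimize the coercive function

$$\log\det\Sigma+\tfrac14\sum_it_i,\qquad\Sigma=\delta\mathbf I+\sum_ie^{-t_i}q_iq_i^T,$$

over $t_i\ge0$, and put $w_i^2=e^{-t_i}$. At a minimum, $w_i^2q_i^T\Sigma^{-1}q_i\le1/4$, with equality if $t_i>0$. These numbers sum to at most $d$, so at most $4d$ of the $w_i$ differ from 1. Also, $w_i^2q_iq_i^T\preceq\Sigma/4$. Let $\delta\to0$ along a subsequence on which $w$ converges. In the limit, $u_i^2\le\|u\|^2/4$ for all $u\in\mathbf W\mathcal V_2$, which means that $\mathbf P_{ii}\le1/4$.

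In row $i$ of the matrix $(\mathbf M_{ij}^2)$, the diagonal entry exceeds the sum of the other entries by $(1-\mathbf P_{ii})(1-2\mathbf P_{ii})\ge3/8$. Hence $z'$ exists, is unique, and satisfies $\|z'\|_\infty\le3\|z\|_\infty$. The first three assertions now follow from $\mathbf N_{ii}=w_i^2z_i$ and $\mathbf M\mathbf W\mathcal V_2=\{0\}$.

With $\mathbf D=\mathrm{diag}(z')$, we have $\mathbf M\mathbf D\mathbf M-\mathbf D=-\mathbf P\mathbf D-\mathbf M\mathbf D\mathbf P$. This matrix has Frobenius norm at most $2\sqrt d\,\|z'\|_\infty$, which gives the last assertion. $\square$

**Lemma A5** (balancing the clean design). *Assume A1 and A3. The following statements hold with probability tending to one.*

*(i) In the screened version with $\zeta$ sufficiently small, there are weights $v$ supported on $I_*$ such that $\Gamma(v)\le C$ and every column of $n^{-1}\sum_iv_iX_i^T-A_n$ has norm at most $C\rho_n$.*

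*(ii) In the unscreened version with $p/n\to0$, every $k\times p$ matrix $\mathbf D$ equals $n^{-1}\sum_iv_iX_i^T$ for some $v$ supported on $I_*$ with $\Gamma(v)\le C\|\mathbf D\|_F$.*

*In case (ii), we also have $\sup_{\|u\|=1}n^{-1}\sum_{i\notin I_*}|X_i^Tu|=o_P(1)$.*

**Proof.** (i) By A3, there is a constant $M$ such that $E\min(|X^Tu|,M)\ge c_0/2$ for all unit vectors $u$. Let $\omega$ be the supremum, over $\|u\|=1$ and $\|u\|_1\le\sqrt s$, of the absolute deviation of $n^{-1}\sum_i1\{i\in I_2\}\min(|X_i^Tu|,M)$ from its mean.

Let $\chi=n^{-1/2}\sum_i\pm X_i$, with independent random signs. For the same $u$ and any $t>0$,

$$|u^T\chi|\le t\sqrt s+\Big\{\sum_j(|\chi_j|-t)_+^2\Big\}^{1/2},\qquad E(|\chi_j|-t)_+^2\le4e^{-t^2/2}.$$

Take $t^2=2\log(e+p/s)$ and $s=\delta/\rho_n^2$, where $0<\delta<1$. Symmetrization and contraction give

$$E\omega\le C\{s\log(e+p/s)/n\}^{1/2}\le C[\delta\{2+\log(1/\delta)\}]^{1/2}.$$

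Bounded differences give $\omega-E\omega=o_P(1)$. Also, $P(i\in I_2)\ge1/3$ for large $n$, and $|I_2\setminus I_*|\le4\zeta n$. For small constants $\delta$ and $\zeta$, we conclude that, with probability tending to one,

$$\frac1n\sum_{i\in I_*}|X_i^Tu|\ge\frac{c_0}{12}\Big(\|u\|-\frac{\|u\|_1}{\sqrt s}\Big)\quad\text{for all }u.$$

The inequality is trivial when $\|u\|_1>\sqrt s\|u\|$. For a row $a^T$ of $A_n$, put $\Gamma=12\|a\|/c_0$. The minimax theorem gives

$$\min_{|v_i|\le\Gamma}\Big\|a-\frac1n\sum_{i\in I_*}v_iX_i\Big\|_\infty=\max_{\|u\|_1\le1}\Big(a^Tu-\frac\Gamma n\sum_{i\in I_*}|X_i^Tu|\Big)\le\frac{\|a\|}{\sqrt s}.$$

Apply this to each row of $A_n$.

(ii) For each fixed $M\ge0$, symmetrization and contraction show that $n^{-1}\sum_i(|X_i^Tu|-M)_+$ is within $O_P(\sqrt{p/n})$ of its mean, uniformly over unit vectors $u$. The mean is at most $C/M$ when $M>0$, and at least $c_0$ when $M=0$. At most $|I_0|+4p=o_P(n)$ rows lie outside $I_*$. Taking $M$ large proves the final assertion of the lemma. Taking $M=0$ then gives $n^{-1}\sum_{i\in I_*}|X_i^Tu|\ge c_0\|u\|/2$ for all $u$, with probability tending to one.

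The left side is the support function of the convex set $\{n^{-1}\sum_{i\in I_*}v_iX_i:|v_i|\le1\}$. This set therefore contains the ball of radius $c_0/2$. Apply this to each row of $\mathbf D$. $\square$

**Lemma A6** (the weights in Equation (6)). *Assume A1–A4, $p/n\to0$ and $\epsilon_n=\epsilon/\sqrt n$ with $\epsilon\le1$. Put $\bar U=n^{-1}\sum_i\sigma^2(\hat\theta_i)\hat v_i\hat v_i^T$. Then $\Gamma(\hat v)\le C$ with probability tending to one, and*

$$\sqrt n\,\Delta(\hat v)\le C\epsilon+o_P(1),\qquad\bar U\succeq U_n-o_P(1)\mathbf I.$$

*Under A5, also $\|\bar U-U_n\|\le C'(\gamma+\epsilon^2)^{1/5}+o_P(1)$, with $C'$ independent of $\gamma$ and $\epsilon$.*

**Proof.** Call $v$ *balanced* if it is supported on $I_*$ and $n^{-1}\sum_iv_iX_i^T=A_n$. By (A1), all balanced weights satisfy

$$\sqrt n\,\Delta(v)\le\{6\epsilon+o_P(1)\}\Gamma(v). \tag{A6}$$

Lemma A5(ii) supplies balanced weights with $\Gamma\le C$. Hence $\mathcal L(\hat v)$, $\Gamma(\hat v)$ and $\sqrt n\Delta(\hat v)$ are at most $C$ with probability tending to one.

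By (A1) again, $\|n^{-1}\sum_i\hat v_iX_i^T-A_n\|_F=O_P(\sqrt{p/n})$. Lemma A5(ii) therefore gives balanced weights $v'$ with $\Gamma(v'-\hat v)=o_P(1)$. The first two terms of $\mathcal L(v')$ and $\mathcal L(\hat v)$ differ by $o_P(1)$. Since $\mathcal L(\hat v)\le\mathcal L(v')$, (A6) yields $n\Delta(\hat v)^2\le C\epsilon^2+o_P(1)$.

Put $\sigma_i^2=\sigma^2(X_i^T\beta)$. Lemmas A1 and A2 give $n^{-1}\sum_{i\in I_2}|\sigma^2(\hat\theta_i)-\sigma_i^2|=o_P(1)$. Let $v_i^\circ=\sigma_i^{-2}A_n\mathbf H_n^{-1}X_i$. The eigenvalues of $\mathbf H_n$ and $U_n$ lie in $[c,C]$. Thus $\|v_i^\circ\|^2\le Cp$ and $E\|v_i^\circ\|^4\le Cp$. Chebyshev's inequality gives

$$\frac1n\sum_i\sigma_i^2v_i^\circ v_i^{\circ T}=U_n+o_P(1).$$

Balance gives $n^{-1}\sum_i\sigma_i^2v_i'v_i^{\circ T}=U_n$. Consequently,

$$0\preceq\frac1n\sum_i\sigma_i^2(v_i'-v_i^\circ)(v_i'-v_i^\circ)^T=\bar U-U_n+o_P(1).$$

Now assume A5. The constants in the rest of the proof do not depend on $\gamma$. Fix $M\ge1/2$ and put $v_i=v_i^\circ1\{\|v_i^\circ\|\le M,\ i\in I_*\}$. Then

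$$\Big\|\frac1n\sum_iv_iX_i^T-A_n\Big\|_F\le CM^{-1/2}+o_P(1).$$

Indeed, $E(v_i^\circ X_i^T)=A_n$. Truncation contributes at most $C[E\|v_i^\circ\|^21\{\|v_i^\circ\|>M\}]^{1/2}\le CM^{-1/2}$. Sampling contributes $O_P(M\sqrt{p/n})$, and the omitted rows contribute $o_P(1)$ by Lemma A5.

Balance these weights using Lemma A5(ii), and insert the result in (6). With (A6), this gives

$$\mathrm{tr}\,\bar U\le\mathcal L(\hat v)\le\mathrm{tr}\,U_n+C\{M^{-1/2}+(\gamma+\epsilon^2)M^2\}+o_P(1).$$

Take $M=(\gamma+\epsilon^2)^{-2/5}$ and use the lower bound on $\bar U$. $\square$

**Lemma A7** (a family of logistic models). *Let $\mathcal J\subset\{2,\dots,p-1\}$ have size $s$. Let $a,b\in[0,1/4]$ satisfy $s(a^2+b^2)\le1$. Define a distribution $K(a,b,\mathcal J)$ as follows. The variables $\bar Y=2Y-1$ and $X_1$ are independent uniform signs, and $X_p=1$. Given $(\bar Y,X_1)$, the remaining covariates are independent signs, with mean $a\bar Y+bX_1$ on $\mathcal J$ and mean zero elsewhere.*

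*Then $K(a,b,\mathcal J)$ is a logistic regression model with*

$$2sab\le|\beta_1|\le3sab,\qquad\|\beta\|_1\le4sa.$$

*It satisfies A3 and A5 with absolute constants.*

**Proof.** Every odd function on $\{-1,1\}^2$ is linear. Hence $\mathrm{artanh}(a\bar Y+bX_1)=a'\bar Y+b'X_1$, where

$$2a'=\mathrm{artanh}(b+a)-\mathrm{artanh}(b-a)\in[2a,8a/3].$$

For $j\in\mathcal J$ and $z=\pm1$,

$$P(X_j=z\mid\bar Y,X_1)=\tfrac12e^{z(a'\bar Y+b'X_1)}\{1-(a\bar Y+bX_1)^2\}^{1/2}.$$

Bayes' formula gives

$$\mathrm{logit}\,P(Y=1\mid X)=2a'\sum_{j\in\mathcal J}X_j-\frac s2\log\Big\{\frac{1-(a-b)^2}{1-(a+b)^2}\Big\}X_1.$$

The logarithm lies between $4ab$ and $16ab/3$. This proves the bounds on $\beta$.

With $u_{\mathcal J}=\sum_{j\in\mathcal J}u_j$, write

$$X^Tu=u_p+(u_1+bu_{\mathcal J})X_1+au_{\mathcal J}\bar Y+\sum_{1<j<p}u_j\{X_j-E(X_j\mid\bar Y,X_1)\}.$$

The variables in braces are conditionally independent, centered and bounded, with variance at least $3/4$. Also, $(a^2+b^2)u_{\mathcal J}^2\le\sum_{1<j<p}u_j^2$. It follows that $E(X^Tu)^2\ge c\|u\|^2$ and $E(X^Tu)^4\le C\|u\|^4$. Hölder's inequality gives A3 and A5. $\square$

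**Proof of Theorem 1.** Given $\mathcal F$, the $R_i$, $i\in I_2$, are independent and bounded, with means $\bar R_i$. Restrict all vectors to $I_2$. Fix $l$, and write $\mathbf N=\mathbf N^{(l)}$ and $\mathbf b_n=E(\hat g\mid\mathcal F)-A_n\beta$. Since $\mathbf N_{ii}=v_{il}\kappa_i$,

$$(\mathbf b_n)_l=\Big\{\Big(\frac1n\sum_iv_ix_i^T-A_n\Big)(\beta-\hat\beta)\Big\}_l+\frac1n\sum_iv_{il}(\bar R_i-f_i-\kappa_i\bar R_i^2)+\frac1n\bar R^T\mathbf N\bar R.$$

The matrix $\mathbf N$ is symmetric and vanishes on $\mathcal V_2$. Therefore $|\bar R^T\mathbf N\bar R|\le\|\mathbf N\|\,\mathrm{dist}^2(\bar R,\mathcal V_2)$. By (A2) and Lemma A4,

$$\|\mathbf b_n\|\le2L\Delta(v)+C\Gamma(v)\{\mathcal E+\mathrm{dist}^2(f,\mathcal V_2)\}/n. \tag{A7}$$

Let $\mathbf N_0$ be the off-diagonal part of $\mathbf N$. Expanding around $\bar R$ and using independence gives

$$\mathrm{var}(R^T\mathbf N_0R\mid\mathcal F)\le C(\|\mathbf N_0\bar R\|^2+\|\mathbf N_0\|_F^2)\le C\Gamma(v)^2(\sqrt{n\mathcal E}+d). \tag{A8}$$

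For part (i), the linear and quadratic terms of (5) both have conditional variance at most $C\Gamma(v)^2/n$. Restriction to $I_2$ does not increase the distance in Lemma A3. Thus (A7) and Lemmas A2 and A3 give the result.

For part (ii), we have $f\in\mathcal V_2$, $d\le p=o(n)$ and $\mathcal E\le CB_n+o_P(\sqrt n)=o_P(n)$. The result follows from (A7) and (A8). $\square$

**Proof of Theorem 2.** Given the observed design, Condition B holds. Lemma A1 gives $B_n\le Cn\epsilon_n+o_P(\sqrt n)$. The bounds in the proof of Theorem 1 are uniform over designs, so they may be applied conditionally.

By (A1), the weights in Lemma A5(i) have observed imbalance $O_P(\rho_n+\epsilon_n)$. They are feasible when $\Gamma_0$ is large. The minimizing weights, which use only $\mathcal F$, therefore satisfy the same bound. Theorem 1(i) gives the rate, and the triangle inequality gives the statements about the test. $\square$

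**Proof of Theorems 3 and 4.** Treat $H_0$ as the case $h=0$. Theorem 1(ii) and Lemmas A1 and A6 give

$$\sqrt n(\hat g-g_0)=h+\sqrt n\,\mathbf b_n+\frac1{\sqrt n}\sum_i\hat v_i(R_i-\bar R_i)+o_P(1),\qquad\sqrt n\|\mathbf b_n\|\le C\epsilon+o_P(1).$$

For $i\in I_2$, both $E(R_i^2\mid\mathcal F)$ and $\mathrm{var}(R_i\mid\mathcal F)$ equal $\sigma^2(\hat\theta_i)+O\{|f_i|+b(x_i)\}$, by Lemma A1. These errors have average $o_P(1)$. Hence the normalized sum has conditional covariance $\bar U+o_P(1)$. Chebyshev's inequality also gives $\hat U=\bar U+o_P(1)$.

With probability tending to one, the eigenvalues of $\bar U$ lie in $[c,C]$ and the terms of the normalized sum are bounded by $C/\sqrt n$. Since $\bar U$ and $\mathbf b_n$ are $\mathcal F$-measurable, the Lindeberg–Feller theorem, applied conditionally, yields

$$P(W_n>\eta_{1-\alpha_0}\mid\mathcal F)=\Psi_k\{\|\bar U^{-1/2}(h+\sqrt n\,\mathbf b_n)\|^2\}+o_P(1).$$

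The function $\Psi_k$ is increasing and Lipschitz, and $\Psi_k(0)=\alpha_0$. Taking expectations proves the level bound and the first power bound. When $h=0$ and $\epsilon=0$, the limit is $\alpha_0$ for every $\alpha_0$, which proves the chi-squared limit.

Under A5, Lemma A6 gives $\bar U\preceq\{1+C'(\gamma+\epsilon^2)^{1/5}+o_P(1)\}U_n$, after enlarging $C'$. This gives the second power bound. $\square$

**Proof of Remark 1.** The preceding proofs use the accuracy of the pilot only through the bound $\mathcal E\le Cn\epsilon_n+o_P(n\rho_n)$. We verify this bound for (7).

The loss in (7) is bounded and Lipschitz in $x^Tu$. By (2), its expectations under $K$ and $K_0$ differ by at most $C\epsilon_n$, uniformly on the $L_1$ ball. By symmetrization and contraction, its average over $I_0$ is uniformly within $O_P(\sqrt{\ell_n\log n/n})$ of its expectation. By A2 and A3, its excess expectation under $K_0$ is at least $c\|u-\beta\|^2$. Hence

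$$\|\hat\beta-\beta\|^2=O_P\big(\epsilon_n+\sqrt{\ell_n\log n/n}\big).$$

Condition on $I_0$ and the rows in it. For $i\notin I_0$, Condition A5 and (2) bound the conditional mean of $|f_i|^3$ by

$$C\|\hat\beta-\beta\|^3+C\epsilon_n\le C\epsilon_n+o_P(\rho_n).$$

Chebyshev's inequality and Lemma A1 give the required bound on $\mathcal E$. $\square$

**Proof of Theorem 5.** For large $n$, each distribution $K(a,b,\mathcal J)$ used below satisfies the assumptions of Lemma A7 and has $4sa\le L$. It therefore belongs to $\mathcal K$.

(i) First suppose $p\ge C_2n$, where $C_2$ is chosen below. Put $a=\rho_n/\sqrt8$ and $s=\lfloor L/(4a)\rfloor$. Take $K(0,0,\mathcal J)$, which does not depend on $\mathcal J$, as the null distribution. Take $K(a,a,\mathcal J)$ as the alternative, with $\mathcal J$ uniform among sets of size $s$. Then $|\beta_1|\ge2sa^2\ge L\rho_n/12$.

The likelihood ratio of one observation is $\prod_{j\in\mathcal J}\{1+aX_j(\bar Y+X_1)\}$. For two sets $\mathcal J$ and $\mathcal J'$, the null expectation of the product of these ratios is at most $(1+4a^2)^{|\mathcal J\cap\mathcal J'|}$. A hypergeometric variable is dominated in convex order by the corresponding binomial variable [30]. The chi-squared divergence of the mixture of $n$-fold products from the null is therefore at most

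$$Ee^{4na^2|\mathcal J\cap\mathcal J'|}-1\le\exp\Big\{\frac{s^2}{p-2}\sqrt{e+p/n}\Big\}-1.$$

Since $s^2\le L^2n/2$, this is at most $4\delta^2$ when $C_2=C_2(\delta,L)$ is large. The total variation distance is then at most $\delta$. Thus the average power is at most $\alpha_0+\delta$.

If $p<C_2n$, then $\rho_n\le C/\sqrt n$. Use an intercept and independent uniform signs as covariates, and compare $\beta=0$ with $\beta=4\delta e_1/\sqrt n$. The Kullback–Leibler divergence between the samples is at most $2\delta^2$. Pinsker's inequality completes part (i).

(ii) Parts (ii) and (iii) are trivial if $\epsilon_n=0$, so assume $\epsilon_n>0$. Put $s=\min(p-2,\lfloor1/\epsilon_n\rfloor)$ and $a=L/(4s)$. The distribution $K(a,0,\mathcal J)$ satisfies the null hypothesis. Replace each $X_j$, $j\in\mathcal J$, by $X_1$, independently with probability $\epsilon_n$. This contamination satisfies (2), and the resulting distribution is exactly $K\{(1-\epsilon_n)a,\epsilon_n,\mathcal J\}$. A valid test rejects under it with probability at most $\alpha_0$. However, it is also an uncontaminated member of $\mathcal K$, with

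$$|\beta_1|\ge2sa(1-\epsilon_n)\epsilon_n\ge L\epsilon_n/4.$$

(iii) Put $s=\min\{p-2,\lfloor L/(4\epsilon_n)\rfloor\}$ and $b=1/(4\sqrt s)$. The distribution $K(0,b,\mathcal J)$ has $\beta=0$. Replace each $X_j$, $j\in\mathcal J$, by $\bar Y$, independently with probability $\epsilon_n$. The resulting distribution is exactly $K\{\epsilon_n,(1-\epsilon_n)b,\mathcal J\}$. It belongs to $\mathcal K$ and has

$$|\beta_1|\ge\epsilon_n\sqrt s/4\ge c\min(\epsilon_n\sqrt p,\sqrt{L\epsilon_n}).$$

The conclusion follows as in part (ii). $\square$

## Appendix B. List of Notations and Symbols

- $B_n$: total misfit of the responses given the observed design
- $\mathcal E$: cubic error of the pilot plus misfit
- $f_i$: error of the pilot in the $i$th linear predictor
- $\hat g$: estimator of $A_n\beta$ in Equation (5)
- $I_0,I_1,I_2$: pilot, screening and main rows
- $I_*$: main rows that may receive nonzero weight
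- $\mathcal N(K_0,\epsilon_n)$: neighborhood in Equation (2)
- $R_i,\bar R_i$: score at the pilot and its conditional mean
- $S,\Lambda,\sigma^2$: normalized score, its mean function and its variance function
- $\mathcal V$: subspace selected in Step 2
- $\Gamma(v),\Delta(v)$: size and imbalance of the weights
- $\rho_n$: $\sqrt{\log(e+p/n)/n}$

## References

1. Guo, X.; Zhang, C.M. Robustness property of robust-BD Wald-type test for varying-dimensional general linear models. *Entropy* **2018**, *20*, 168.
2. Zhang, C.M.; Guo, X.; Cheng, C.; Zhang, Z.J. Robust-BD estimation and inference for varying-dimensional general linear models. *Stat. Sin.* **2014**, *24*, 653–673.
3. Heritier, S.; Ronchetti, E. Robust bounded-influence tests in general parametric models. *J. Am. Stat. Assoc.* **1994**, *89*, 897–904.
4. Cantoni, E.; Ronchetti, E. Robust inference for generalized linear models. *J. Am. Stat. Assoc.* **2001**, *96*, 1022–1030.
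5. Alqallaf, F.; Van Aelst, S.; Yohai, V.J.; Zamar, R.H. Propagation of outliers in multivariate data. *Ann. Stat.* **2009**, *37*, 311–331.
6. Raymaekers, J.; Rousseeuw, P.J. Challenges of cellwise outliers. arXiv:2302.02156.
7. Chen, Y.; Caramanis, C.; Mannor, S. Robust sparse regression under adversarial corruption. In *Proceedings of ICML*, 2013.
8. Loh, P.-L.; Tan, X.L. High-dimensional robust precision matrix estimation: Cellwise corruption under ε-contamination. *Electron. J. Stat.* **2018**, *12*, 1429–1467.
9. Diakonikolas, I.; Diakonikolas, J.; Kane, D.M.; Lee, J.C.H.; Pittas, T. Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
10. Centofanti, F.; Hubert, M.; Rousseeuw, P.J. Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.
11. Portnoy, S. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Stat.* **1988**, *16*, 356–366.
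12. Lin, L.; Su, F.; Mou, W.; Ding, P.; Wainwright, M.J. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
13. Bonhomme, S.; Jochmans, K.; Weidner, M. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
14. Sur, P.; Candès, E.J. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **2019**, *116*, 14516–14525.
15. van de Geer, S.; Bühlmann, P.; Ritov, Y.; Dezeure, R. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Stat.* **2014**, *42*, 1166–1202.
16. Armstrong, T.B.; Kolesár, M.; Kwon, S. Bias-aware inference in regularized regression models. arXiv:2012.14823.
17. Cai, T.T.; Guo, Z. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Stat.* **2017**, *45*, 615–646.
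18. Rosenbaum, M.; Tsybakov, A.B. Sparse recovery under matrix uncertainty. *Ann. Stat.* **2010**, *38*, 2620–2651.
19. Javanmard, A.; Montanari, A. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **2014**, *15*, 2869–2909.
20. Rieder, H. *Robust Asymptotic Statistics*; Springer: New York, NY, USA, 1994.
21. Robins, J.; Li, L.; Tchetgen, E.; van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collect.* **2008**, *2*, 335–421.
22. Cattaneo, M.D.; Jansson, M.; Newey, W.K. Inference in linear regression models with many covariates and heteroscedasticity. *J. Am. Stat. Assoc.* **2018**, *113*, 1350–1361.
23. Cohen, M.B.; Lee, Y.T.; Musco, C.; Musco, C.; Peng, R.; Sidford, A. Uniform sampling for matrix approximation. In *Proceedings of ITCS*, 2015.
24. Baraud, Y.; Birgé, L.; Sart, M. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **2017**, *207*, 425–517.
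25. Rothvoss, T. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* **2017**, *46*, 224–234.
26. Mendelson, S. Learning without concentration. *J. ACM* **2015**, *62*, 21.
27. Tibshirani, R.J.; Taylor, J. Degrees of freedom in lasso problems. *Ann. Stat.* **2012**, *40*, 1198–1232.
28. Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Am. Stat. Assoc.* **1967**, *62*, 626–633.
29. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
30. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
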